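\documentclass[11pt]{article}

\usepackage{amsfonts}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{fullpage}

\newcommand{\one}{\mathbf{1}}
\newcommand{\head}[1]{\par\vspace{4mm}\noindent\textbf{#1}}
\newcommand{\done}{\hfill$\blacksquare$\par\vspace{4mm}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\poly}{poly}

\title{Cost-Oblivious Primal-Dual Algorithms for\\ Discounted Markov Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The classical primal-dual algorithms choose the direction of each update without looking at the costs. The direction is a solution to the dual of the restricted primal (DRP), a linear program that records only which constraints are tight. For discounted Markov decision processes, Cogill showed that simple suboptimal solutions to the DRP give a form of value iteration that need not terminate, while optimal solutions give a finite algorithm with an exponential iteration bound.

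We ask how few iterations are possible when solutions to the DRP may be selected in any way, provided that the selection depends on the costs only through the sets of tight constraints seen so far. For $n$ states and $m$ actions, we show that $O(n^7m^4\log^3(nm))$ iterations suffice, whatever the costs, transition probabilities and discount factor, and that $m(n-1)+1$ iterations are necessary. The upper bound is a special case of a strongly polynomial iteration bound for all linear programs, with ties in the objective broken lexicographically. The rule achieving it takes exponential time to evaluate. We also give a rule whose running time and iteration count are polynomial in the encoding length of the transition probabilities and discount factor, and a rule with no memory that has this property when the discount factor is fixed.
\end{abstract}

\section{Introduction}

The optimal value function of a discounted Markov decision process (MDP) is the solution to a linear program with one variable per state and one constraint per state-action pair. When the discount factor is fixed, policy iteration and the simplex method with Dantzig's rule solve this program in a number of iterations polynomial in the numbers of states and actions \cite{ye,scherrer}. The situation is different when the discount factor varies. Policy iteration can then take exponentially many iterations even on deterministic MDPs \cite{zhong}. The straight line complexity, which bounds the number of steps of path-following interior point methods from below, can also be exponential \cite{slc}.

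Looking for an iteration bound free of the discount factor, Cogill \cite{cogill} applied the primal-dual method to this linear program. Each iteration selects a solution to the dual of the restricted primal (DRP), then moves in that direction as far as feasibility allows. The costs do not appear in the DRP, which is what gives the method its combinatorial character \cite{ps}. Cogill examined several ways of selecting the direction, and proved that selecting the optimal solution gives a finite algorithm.

In network flow problems, the right selection is what makes an augmentation method strongly polynomial. Shortest augmenting paths \cite{ek} and minimum mean cycles \cite{gt} are both found from the set of tight constraints, with no other use of the capacities. This suggests the following question. \emph{How many iterations does the primal-dual method need on an MDP under the best selection rule that never looks at the costs?} We will call such rules \emph{cost-oblivious}. They may remember which constraints were tight in earlier iterations, but they see no costs, values or step lengths.

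Our main result, Theorem 3, is that the answer is polynomial in the numbers of states and actions alone. In fact, any linear program with $n$ variables and $N$ constraints has a cost-oblivious rule that terminates in $O(N^4n^3\log^3N)$ iterations. This is a bound on iterations and not a strongly polynomial algorithm, since the rule takes exponential time to evaluate. Theorem 4 gives a polynomial time rule, whose iteration bound depends on the encoding length of the constraint matrix but, as in the algorithm of Tardos \cite{tardos}, not on the costs. For MDPs we also show that memory is unnecessary for such a bound when the discount factor is fixed (Theorem 1), and that every cost-oblivious rule needs nearly one iteration per state-action pair (Theorem 2).

To our knowledge, no cost-oblivious rule was previously known to take polynomially many iterations on all MDPs, even in the weak sense and for a fixed discount factor. The closest rule for general linear programs is steepest descent circuit augmentation \cite{dhl}. Its known bound grows at least linearly with a condition number $\kappa$ of the constraint matrix \cite{env}, which can be exponential for MDPs with discount factor $1/2$. The augmentation algorithm of \cite{dknv} depends only on $\log\kappa$, but it uses the numerical values of the slacks. Natura \cite{natura} recently proved that an improving circuit walk of strongly polynomial length always exists. His walk is constructed from the exact costs and an optimal solution, and it is the main tool in our upper bound. Our contribution is to show that neither piece of information is needed.

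A second tool is learning a vector from counterexamples by cutting planes, as in \cite{mt}. It is known from work on point location \cite{madh,meiser} that, for a given matrix, polynomially many freely chosen linear tests of the costs identify an optimal basis. Linear programs with hidden data have also been studied when arbitrary points can be queried \cite{bcz}. The primal-dual method is more restricted, because its only test is an irreversible move. Identifying the optimal basis is also not enough, and our lower bound holds even if the optimal policy is announced in advance.

\section{Overview of cost-oblivious rules}

We will consider the linear program
\begin{equation}
\label{eqn:lp}
\begin{array}{rl}
\text{maximize:} & b^Tv\\
\text{subject to:} & Av\le c,
\end{array}
\end{equation}
where $v\in\mathbb{R}^n$ and $A$ has $N\ge2$ rows $a_1^T,\ldots,a_N^T$. We refer to the real vector $c$ as the \emph{costs}. Throughout the paper we assume that
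\begin{itemize}
\item[(A1)] $b$ is a nonnegative combination of the rows of $A$, and
\item[(A2)] $b$ is not a linear combination of fewer than $n$ rows of $A$.
\end{itemize}
The first assumption says that (\ref{eqn:lp}) is bounded. The second is a tie-breaking convention, discussed below. Together they imply that $A$ has rank $n$. When $A$ and $b$ are rational, $L$ denotes their total encoding length. We write $A_J$ for the submatrix formed by a set of rows $J$.

Starting from any feasible $v$, the primal-dual method repeats these steps:
\begin{enumerate}
\item Compute the slack $s=c-Av$ and the tight set $J=\{j \mid s_j=0\}$.
\item Select an \emph{improving solution} to \textbf{DRP}, that is, a vector $\hat v$ with
\[
b^T\hat v>0,\qquad A_J\hat v\le0,\qquad \hat v\le\one .
\]
If there is none, stop, since $v$ is optimal.
\item Update $v:=v+\theta\hat v$, where $\theta=\min\{s_j/a_j^T\hat v \mid a_j^T\hat v>0\}$.
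\end{enumerate}
The step length $\theta$ is positive, and it is finite by (A1). The constraints attaining the minimum are exactly those that enter $J$, and we say that they \emph{block} the step.

A \emph{cost-oblivious rule} selects $\hat v$ as a function of $A$, $b$ and the sequence of tight sets encountered so far. It is \emph{memoryless} if $\hat v$ is a function of the current \textbf{DRP} alone.

A \emph{circuit} is a vector $d$ with $\|d\|_\infty=1$ that is orthogonal to $n-1$ linearly independent rows of $A$. Up to sign, there are at most $N^{n-1}$ circuits. When $A$ has rank $n$, assumption (A2) says that $b^Td\ne0$ for every circuit $d$.

Three observations will be useful in what follows.

\head{Observation 1:} Without a restriction on the rule, one iteration suffices, since the rule can aim at an optimal solution. If the costs are to be hidden then the iterates must be hidden too, because a tight constraint has $c_j=a_j^Tv$. On the other hand, the tight set alone determines which directions are improving and whether $v$ is optimal.

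\head{Observation 2:} A vertex can be reached in at most $n$ iterations without using the costs. If $A_J$ has rank less than $n$, extend a basis of its rows to $n-1$ independent rows of $A$. By (A2), one of the two circuits orthogonal to these rows is improving. A step along it keeps $J$ tight and increases the rank of the tight rows. We will call this a \emph{rank step}.

\head{Observation 3:} Suppose that $A$ has rank $n$ and (A1) holds, but (A2) fails. Take independent rows $a_{j_1},\ldots,a_{j_n}$ and replace $b$ by $b_\epsilon=b+\sum_k\epsilon^ka_{j_k}$. For each circuit $d$, the quantity $b_\epsilon^Td$ is a nonzero polynomial in $\epsilon$. For small $\epsilon>0$ it is therefore nonzero, and it has the sign of $b^Td$ whenever $b^Td\neq0$. So $b_\epsilon$ satisfies both assumptions, and a circuit that improves the new objective does not worsen the old one. A point that is not optimal for $b$ has an improving circuit by Lemma 3 in the appendix, so it is not optimal for $b_\epsilon$ either. The choice of $\epsilon$ does not involve $c$, and $\epsilon=2^{-\poly(L)}$ suffices for rational data.

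\section{Cost-oblivious rules for discounted cost MDPs}

Consider an MDP with states $1,\ldots,n$, actions $1,\ldots,m$ and discount factor $\gamma\in(0,1)$. Action $u$ has transition matrix $P(u)$ and cost vector $c(u)$, and a policy $\mu$ has transition matrix $P(\mu)$. The associated linear program has the $N=nm$ constraints
\[
(I-\gamma P(u))\,v\le c(u)\qquad\text{for } u=1,\ldots,m.
\]
The optimal value function $v^*$ is the componentwise greatest feasible point. It is also the only feasible point at which every state has a tight constraint.

Any positive objective vector $b$ thus gives the same solution, and satisfies (A1) because $(I-\gamma P(\mu))^{-1}$ is nonnegative. We will use the objective $\one$ of \cite{cogill}, perturbed if necessary as in Observation 3, so that $1/2\le b_i\le2$ for all $i$. The perturbation has no effect on Cogill's algorithm, whose direction is optimal for \textbf{DRP} under every positive $b$. That algorithm is cost-oblivious, as is Gauss-Seidel-Jacobi value iteration, which cycles through the directions $\hat v=e_i$.

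\subsection{A memoryless rule}

Our first rule alternates a Gauss-Seidel-Jacobi sweep with rank steps. A memoryless rule cannot count its way through a sweep, so we will tilt the directions until the tight set does the counting. Let
\[
d^k=e_k-\frac{1}{8n}\one ,
\]
and let $G$ be the set of states that have a tight constraint. The set $G$ can be read from \textbf{DRP}, since the state of a constraint is the position of its only positive coefficient.

\head{Memoryless rule:}
\begin{itemize}
\item[(a)] If $n\in G$ and $A_J$ has rank less than $n$, take a rank step.
\item[(b)] If $G=\{k\}$ with $k<n$, use $\hat v=d^{k+1}$.
\item[(c)] Otherwise, use $\hat v=d^k$ for the smallest $k\notin G$.
\end{itemize}

\head{Theorem 1:} For a discounted MDP with rational $A$ and $b$, the memoryless rule terminates in $\poly(L)/(1-\gamma)$ iterations, for all real costs and all feasible starting points.

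\head{Proof:} We have $b^Td^k\ge1/4$. If $a$ is the row of state $i$ and action $u$, then
\[
a^Td^k=(e_k)_i-\gamma P_{ik}(u)-\frac{1-\gamma}{8n}.
\]
This is negative when $i\ne k$, and lies in $(0,1]$ when $i=k$. So $d^k$ is improving whenever $k\notin G$. A step along it increases all slacks at the other states, and results in $G=\{k\}$.

After fewer than $2n$ initial iterations, the run therefore divides into rounds of at most $2n$ iterations. A round begins with case (c), uses $d^k,d^{k+1},\ldots,d^n$ in turn, and then takes rank steps until it reaches a vertex.

Let $v$ be the point at the start of a round, and let $r_i$ be the least slack at state $i$. The states that the round skips have $r_i=0$. For each other state $i$, the step along $d^i$ has length at least $r_i$. So the round increases the objective by at least $\frac14\max_ir_i$. If $\mu$ is a policy attaining the least slacks, then $(I-\gamma P(\mu))(v^*-v)\le r$, and hence
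\[
b^T(v^*-v)\le\frac{2n}{1-\gamma}\max_ir_i .
\]
Each round thus multiplies the gap $b^T(v^*-v)$ by at most $1-(1-\gamma)/(8n)$.

To remove the dependence on the costs, we use a dimension argument in the spirit of Goemans' lemma in \cite{radzik}. Every vertex, including $v^*$, has the form $A_B^{-1}c_B$ for a set $B$ of $n$ rows. The gap at a vertex is then $h^Tc$, for a rational vector $h\in\mathbb{R}^N$ of encoding length $\poly(L)$. By Cramer's rule, any $N+1$ such vectors satisfy a nontrivial linear relation with integer coefficients of absolute value at most $D=2^{\poly(L)}$.

Let $q=\lceil 8n\ln(2ND)/(1-\gamma)\rceil$, and suppose that the gaps $\delta_1,\ldots,\delta_{N+1}$ after rounds $q,2q,\ldots,(N+1)q$ are all positive. They satisfy $\delta_{l+1}\le\delta_l/(2ND)$, and they also satisfy a linear relation as above. If $k$ is the first index with a nonzero coefficient in this relation, then
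\[
\delta_k\le D\sum_{l>k}\delta_l\le\delta_k/2,
\]
which is impossible. So there are at most $(N+1)q$ rounds. \done

\subsection{An example that limits every rule}

The next example shows what is lost by hiding the costs. Its feasible region looks like a different cone at each of $m$ scales, and a cost-oblivious rule has to locate the apex of each cone in turn.

\head{Example 1: Nested cones.} For $u=1,\ldots,m$, let
\[
P(u)=\Bigl(1-\frac1u\Bigr)I+\frac{1}{un}\one\one^T,\qquad \beta_u=\frac{\gamma}{\gamma+(1-\gamma)u}.
\]
Writing $\bar g$ for the average of the entries of $g$, define
\[
C_u=\{g \mid (I-\gamma P(u))g\ge0\}=\{g \mid g_i\ge\beta_u\bar g\text{ for all }i\}.
\]
These cones lie in the nonnegative orthant and contain $\one$ in their interiors. Since $\beta_1>\cdots>\beta_m$, we have $C_1\subseteq\cdots\subseteq C_m$.

\head{Theorem 2:} For every $n$, $m$ and $\gamma\in(0,1)$, and every cost-oblivious rule for Example 1, there are positive costs for which action $m$ is optimal in all states and the rule takes at least $m(n-1)+1$ iterations from $v=0$.

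\head{Proof:} We will use costs of the form $c(u)=(I-\gamma P(u))x_u$, so that the constraints of action $u$ read $x_u-v\in C_u$. Put $x_0=0$ and $z_k=x_k-x_{k+1}$ for $0\le k<m$. The iterate after $t$ iterations can be written as
\begin{equation}
\label{eqn:expansion}
v(t)-x_m=\sum_{k=0}^{m-1}M_k(t)z_k,
\end{equation}
where $M_k(0)=I$. Indeed, if a step along $\hat v$ is blocked by a row $a$ of action $u$, then $\theta=a^T(x_u-v(t))/a^T\hat v$. So (\ref{eqn:expansion}) is preserved by the update
\begin{equation}
\label{eqn:rankone}
M_k(t+1)=M_k(t)+\frac{\hat v a^T}{a^T\hat v}\bigl(\chi_{ku}I-M_k(t)\bigr),
\end{equation}
where $\chi_{ku}=1$ if $k\ge u$ and $\chi_{ku}=0$ otherwise. If several rows block, we use the first. Since the rule is cost-oblivious, these matrices depend only on the sequence of tight sets. Those that can occur in the first $nm$ iterations therefore form a finite set $\mathcal M$ that does not depend on the costs. We may assume that the run has at most $nm$ iterations.

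All norms in this proof are maximum norms. Let $K>0$ be at least $n/(\beta_{u-1}-\beta_u)$ for all $2\le u\le m$, and let $K'=\max_{M\in\mathcal M}\|M\|$. Choose $-z_0,z_1,\ldots,z_{m-1}$ in this order from the interior of $C_1$, avoiding the kernels of the nonzero matrices in $\mathcal M$. By taking each vector sufficiently small compared to its predecessors, we can ensure that $x_m=-\sum_kz_k$ is in the interior of $C_1$, and that
\begin{equation}
\label{eqn:scales}
\|Mz_k\|>(K+K')\sum_{l>k}\|z_l\|\qquad\text{for all }k\text{ and all nonzero }M\in\mathcal M .
\end{equation}
For each $u\ge1$ we have $x_u-x_m\in C_1\subseteq C_u$. So $x_m$ is feasible, all constraints of action $m$ are tight there, and $v^*=x_m$. Also, $x_u$ is in the interior of $C_u$, so the costs are positive and no constraint is tight at $v=0$.

Suppose that the constraint of state $i$ and action $u\ge2$ is tight at a feasible $v$. The vector $g=x_{u-1}-v$ lies in $C_{u-1}$, and therefore
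\[
(\beta_{u-1}-\beta_u)\bar g\le g_i-\beta_u\bar g=(z_{u-1})_i-\beta_u\bar z_{u-1}\le\|z_{u-1}\|.
\]
Since $0\le v^*-v\le g$, this gives $\|v^*-v\|\le K\|z_{u-1}\|$. On the other hand, if $k$ is the least index with $M_k(t)\ne0$, then (\ref{eqn:expansion}) and (\ref{eqn:scales}) give $\|v^*-v(t)\|>K\sum_{l>k}\|z_l\|$. Consequently, if a constraint of action $u$ is tight at $v(t)$, then $M_k(t)=0$ for all $k\le u-2$. Likewise, if $v(t)=v^*$, then $M_k(t)=0$ for all $k$.

Let $t_u$ be the first time that a constraint of some action $u'\ge u$ is tight, and let $t_{m+1}$ be the total number of iterations. Note that $t_1=1$. For $0\le k<m$, equation (\ref{eqn:rankone}) shows that $M_k(t_{k+1}-1)=I$, and we have just seen that $M_k(t_{k+2})=0$. Each iteration changes the rank of $M_k$ by at most one, so $t_{k+2}-t_{k+1}\ge n-1$. Summing over $k$ gives $t_{m+1}\ge m(n-1)+1$. \done

\subsection{Updates that test a guess of the costs}

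We now turn to rules with memory. From here on, $A$ and $b$ are arbitrary subject to (A1) and (A2).

The idea is to guess a cost vector $x$, plan a short run that would be correct for $x$, and follow the plan for as long as the tight sets are the predicted ones. Lemma 4 in the appendix supplies the plan. From any feasible point, it gives a run along circuits that reaches an optimal solution in at most
\[
T=N\bigl(\lceil n\ln(4n^3)\rceil+1\bigr)
\]
iterations. A wrong prediction yields a linear function that distinguishes $x$ from $c$.

For these failures to add up to anything, the linear functions must come from a finite set that is fixed in advance. This is why we plan with circuits, rather than aiming directly at the guessed optimum. It is also why each test begins by moving to a vertex. A vertex is determined by its tight set and the costs, so the effects of earlier tests do not accumulate in the iterate.

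Say that a vector $w\in\mathbb{R}^N$ \emph{matches} $J$ if $w_j=0$ for all $j\in J$ and $w_j>0$ for all $j\notin J$. The following procedure, like the whole algorithm, stops as soon as $J$ shows that $v$ is optimal.

\head{Test of a guess $x\in\mathbb{R}^N$:}
\begin{enumerate}
\item Take rank steps until $A_J$ has rank $n$. Choose a set $B\subseteq J$ of $n$ independent rows, and let $W$ be the matrix of the linear map $z\mapsto z-AA_B^{-1}z_B$.
\item If $Wx$ does not match $J$, go to Step 5.
\item Apply Lemma 4 to the costs $x$ and the starting point $A_B^{-1}x_B$, obtaining circuits $d_1,\ldots,d_k$ with $k\le T$.
\item For $t=1,\ldots,k$, perform a primal-dual iteration with $\hat v=d_t$. Let $j$ be the first constraint that enters $J$, and update
\begin{equation}
\label{eqn:update}
W:=\Bigl(I-\frac{Ad_t\,e_j^T}{a_j^Td_t}\Bigr)W .
\end{equation}
If $Wx$ does not match the new $J$, go to Step 5.
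\item The test \emph{fails}. Choose a coordinate $j$ at which $Wx$ does not match $J$. Report the $j$-th row $h^T$ of $W$, together with $\sigma=0$ if $j\in J$ and $\sigma=1$ otherwise.
\end{enumerate}

Let $\mathcal F$ be the set of rows of all matrices obtained by choosing any $n$ independent rows $B$ in Step 1, and then applying at most $T$ updates (\ref{eqn:update}) with any circuits $d_t$ and any $j$ such that $a_j^Td_t\ne0$. This set depends only on $A$. The \emph{sign pattern} of $z\in\mathbb{R}^N$ is the list of signs of $h^Tz$ over all $h\in\mathcal F$.

Our guesses will be centerpoints. The centerpoint theorem \cite[Section 1.4]{matousek} states that for each nonempty finite set $X\subset\mathbb{R}^N$ there is a point $x$ such that every closed halfspace containing $x$ contains at least $|X|/(N+1)$ points of $X$.

\head{Centerpoint rule:}
\begin{enumerate}
\item Let $X\subset\mathbb{R}^N$ contain one vector with each sign pattern that occurs.
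\item Test a centerpoint $x$ of $X$.
\item If the test fails and reports $(h,\sigma)$, delete from $X$ every $z$ with $\sign(h^Tz)\ne\sigma$, then return to Step 2.
\end{enumerate}

Every choice above is made from $A$, $b$ and the tight sets, so this rule is cost-oblivious. Two lemmas are needed to analyze it. Lemma 1 shows that a test either solves the problem or refutes the guess. Lemma 2 bounds the initial size of $X$.

\head{Lemma 1:} A test performs at most $n+T$ iterations, each along an improving circuit. Either it reaches an optimal solution, or it reports a vector $h\in\mathcal F$ and a sign $\sigma$ with
\[
\sign(h^Tc)=\sigma\ne\sign(h^Tx).
\]

\head{Proof:} By Observation 2, Step 1 takes at most $n$ iterations. It ends at $v=A_B^{-1}c_B$, where the slack is $Wc$. If the slack is $Wc$ and constraint $j$ blocks a step along $d_t$, then the new slack is
\[
Wc-\frac{(Wc)_j}{a_j^Td_t}Ad_t .
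\]
So after the update (\ref{eqn:update}) the slack is again $Wc$. In particular, $Wc$ always matches $J$, and any report has the stated property.

If Step 3 is reached, then $Wx\ge0$, so $A_B^{-1}x_B$ is feasible for the costs $x$. We claim that, as long as the test has not failed, $Wx$ is the slack at the corresponding point of the planned run. This holds at the start. Suppose that it holds before iteration $t$. The planned run and the actual run then have the same tight set, so $d_t$ is improving for the actual run. The update changes $Wx$ to $Wx-\theta'Ad_t$, where $\theta'=(Wx)_j/a_j^Td_t$ and $a_j^Td_t>0$. If this vector matches the new tight set, then it is nonnegative and its $j$-th entry is zero. So $\theta'$ is the longest feasible step for the costs $x$, and the claim holds after iteration $t$.

If the test never fails, the final tight set is that of an optimal solution for the costs $x$. The corresponding \textbf{DRP} has no improving solution, so the actual iterate is optimal for the costs $c$. \done

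\head{Lemma 2:} We have $|\mathcal F|\le N^{n(T+1)+2}$, and there are at most $(2|\mathcal F|+1)^N$ sign patterns.

\head{Proof:} There are at most $N^n$ choices of $B$. The factor in (\ref{eqn:update}) is unchanged when $d_t$ is negated, so there are at most $N^{n-1}\cdot N$ possible factors. Each matrix has $N$ rows, and therefore
\[
|\mathcal F|\le N\sum_{t=0}^TN^{n(t+1)}\le N^{n(T+1)+2}.
\]
Let $f(p,k)$ be the greatest number of sign patterns of $p$ linear functions on $\mathbb{R}^k$, so that $f(0,k)=f(p,0)=1$. A new nonzero function splits the convex set of points with a given pattern into at most three parts, and it can only split sets that meet its kernel. Hence $f(p,k)\le f(p-1,k)+2f(p-1,k-1)$, and induction gives $f(p,k)\le(2p+1)^k$. \done

\section{Analysis of the rules with memory}

We can now prove our main result.

\head{Theorem 3:} For all $A$ and $b$ satisfying (A1) and (A2), all real costs and all feasible starting points, the centerpoint rule reaches an optimal solution in
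\[
O(N^4n^3\log^3N)
\]
iterations. In particular, it solves every discounted MDP with $n$ states and $m$ actions in $O(n^7m^4\log^3(nm))$ iterations, regardless of the discount factor.

\head{Proof:} Initially, $X$ contains a vector with the same sign pattern as $c$. By Lemma 1 this vector is never deleted, so $X$ is never empty.

Consider a failed test of the centerpoint $x$. The reported $h$ is nonzero, since $h^Tx\ne h^Tc$. If $\sigma=1$, then $h^Tx\le0$, and every point of $X$ in the halfspace $\{z \mid h^Tz\le0\}$ is deleted. If $\sigma=0$ and $h^Tx>0$, then every point of $X$ in $\{z \mid h^Tz\ge h^Tx\}$ is deleted. The case where $\sigma=0$ and $h^Tx<0$ is symmetric. In each case we delete all points in a closed halfspace containing $x$, so $|X|$ is multiplied by at most $1-1/(N+1)$.

By Lemma 2, the number of failed tests is therefore at most
\[
(N+1)N\ln(2|\mathcal F|+1)=O(N^2nT\log N).
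\]
By Lemma 1, each test takes at most $n+T$ iterations, and the first test that does not fail ends at an optimal solution. Substituting $T=O(Nn\log N)$ gives the bound. \done

The set $X$ is exponentially large. Replacing centerpoints with the ellipsoid method gives an efficient rule, at the price of an iteration bound that depends on $L$.

\head{Theorem 4:} For rational $A$ and $b$ satisfying (A1) and (A2), there is a cost-oblivious rule that reaches an optimal solution in $\poly(L)$ iterations, for all real costs and all feasible starting points. The rule computes its directions in total time $\poly(L)$.

\head{Proof:} We use the following result \cite[Theorem 6.4.1]{gls}. Let $Q\subseteq\mathbb{R}^N$ be a polyhedron, not necessarily of full dimension, defined by rational inequalities that each have encoding length at most $\varphi$. Suppose that we are given $N$, $\varphi$, and an oracle that either confirms that a rational point is in $Q$ or returns a defining inequality that it violates. Then a point of $Q$ can be found, or $Q$ shown to be empty, with $\poly(N,\varphi)$ time and oracle calls.

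Each $h\in\mathcal F$ is a row of a product of at most $T+1$ rational matrices of encoding length $\poly(L)$. Clearing the denominators of each factor shows that $h$ also has encoding length $\poly(L)$. So we can apply the result above, with $\varphi=\poly(L)$, to the polyhedron $Q$ of all $z$ such that, for every $h\in\mathcal F$,
\[
h^Tz=0\ \text{ if } h^Tc=0,\qquad\qquad h^Tz\ge1\ \text{ if } h^Tc>0.
\]
This polyhedron is nonempty, since it contains a large multiple of $c$.

We answer each new oracle query $x$ by testing it. If the test reaches an optimal solution, we are finished. Otherwise, Lemma 1 shows that its report identifies a defining constraint of $Q$ that $x$ violates. If the ellipsoid method runs to completion, it returns a point of $Q$, and a test of that point cannot fail. So there are $\poly(L)$ tests, each with at most $n+T$ iterations. Every guess has encoding length $\poly(L)$, so by Lemma 4 each test is carried out in time $\poly(L)$. \done

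Both rules were described with $A$ known in advance. This is not necessary, and at the expense of a factor $O(N)$ in the bounds, the rule needs to see nothing but the sequence of \textbf{DRP}s. Let $R$ be the set of rows that have been tight so far. If $b$ is not a nonnegative combination of these rows, Farkas' lemma gives an improving direction with $A_R\hat v\le0$, and the resulting step is blocked by a new row. Otherwise, $A_R$ and $b$ satisfy (A1) and (A2), and we run the rule for this smaller program from the current point. The two programs have the same iterates and tight sets until a new row becomes tight, at which time we start again. There are at most $N$ such restarts.

These results leave the following questions:
\begin{itemize}
\item Can a memoryless rule achieve a bound polynomial in $L$ for every discount factor? Theorem 3 shows that a superpolynomial lower bound would have to exploit the absence of memory, and not only the absence of the costs.
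\item Can the bound of Theorem 3 be achieved for MDPs with $\hat v\ge0$ in every iteration, as in the algorithms of \cite{cogill}? Our rank steps may decrease the values of some states.
\end{itemize}

\section{Conclusions}

We have studied the number of iterations required by the primal-dual method when its directions are selected without access to the costs. For discounted MDPs, the best possible worst-case number lies between $m(n-1)+1$ and $O(n^7m^4\log^3(nm))$, for every discount factor. Thus the tight sets carry enough information for a strongly polynomial iteration bound, both for MDPs and for general linear programs. They also carry enough information for a polynomial time rule. We do not know whether a single cost-oblivious rule can have both properties.

\section{Appendix}

This appendix constructs the planned run used in each test. Neither lemma is new. Lemma 3 is the conformal decomposition of Rockafellar \cite{rockafellar}. Lemma 4 is a form of the theorem of Natura \cite{natura}, which is stated there for polyhedra in standard form. We include a proof, adapted from his, of the version that we use.

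\head{Lemma 3:} Every nonzero $w\in\mathbb{R}^n$ is a sum of at most $n$ positive multiples of circuits, such that for each term $w'$ and each $j$, the number $a_j^Tw'$ lies between $0$ and $a_j^Tw$.

\head{Proof:} Consider the cone of vectors $z$ such that each $a_j^Tz$ is either zero or has the sign of $a_j^Tw$. This polyhedral cone is pointed because $A$ has rank $n$, and its extreme rays are spanned by circuits. By Carath\'eodory's theorem, $w$ is a sum of at most $n$ vectors on extreme rays. For each $j$, the numbers $a_j^Tw'$ are all nonnegative or all nonpositive, and they sum to $a_j^Tw$. \done

\head{Lemma 4:} For any costs and any feasible starting point, there is a sequence of at most $T$ primal-dual iterations along improving circuits that ends at an optimal solution. For rational data, this sequence can be computed in polynomial time.

\head{Proof:} Let $v^*$ be an optimal solution, with slack $s^*$. By duality, there is a vector $y\ge0$ with $A^Ty=b$ whose support $Z$ has at most $n$ elements and satisfies $s^*_Z=0$. A feasible $v$ with slack $s$ has $b^T(v^*-v)=y^Ts$, so it is optimal exactly when $s_Z=0$.

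Call constraint $j$ \emph{small} if $s_j\le2ns_j^*$. All tight constraints are small, and a constraint in $Z$ is small only if it is tight. We will construct iterations under which small constraints remain small. They are grouped into phases, and a phase ends as soon as a new constraint becomes small. There are at most $N$ phases, so it suffices to bound the length of a phase by $\lceil n\ln(4n^3)\rceil+1$.

Suppose that a phase starts at a non-optimal point $v^\circ$ with slack $r$. Define the linear function
\[
\Phi(z)=\sum_{j\in Z,\ r_j>0}z_j/r_j .
\]
Then $1\le\Phi(r)\le n$, and the current slack $s$ has $\Phi(s)>0$ until the phase ends. Each iteration is derived from a vector $w$ such that
\begin{equation}
\label{eqn:target}
A_Zw\ge0,\qquad A_Jw\le0,\qquad\Phi(Aw)\ge\Phi(s).
\end{equation}
Decompose $w$ by Lemma 3, and take a term $w'$ with $\Phi(Aw')\ge\Phi(s)/n$. Then $A_Jw'\le0$, and $b^Tw'=y^TAw'>0$ because $A_Zw'$ is nonnegative and nonzero. So $w'$ is a positive multiple of an improving circuit. The iteration along this circuit moves to $v+\alpha w'$ for some $\alpha>0$. The new slack $s'$ has $\Phi(s')\ge0$, which implies $\alpha\le n$. Therefore,
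\begin{equation}
\label{eqn:between}
s_j'\ \text{ lies between }\ s_j\ \text{ and }\ s_j-n\,a_j^Tw\qquad\text{for all }j.
\end{equation}

While $\Phi(s)>1/(4n^2)$, we use $w=v^*-v$. Here $Aw=s-s^*$, so (\ref{eqn:target}) holds. Since $s_j-n(s_j-s_j^*)\le ns_j^*$, small constraints remain small by (\ref{eqn:between}). Each slack at $v+w'$ lies between $s_j$ and $s_j^*$, so $\alpha\ge1$ and $\Phi(s')\le(1-1/n)\Phi(s)$. A phase thus has at most $\lceil n\ln(4n^3)\rceil$ iterations of this kind.

If $\Phi(s)\le1/(4n^2)$ and the phase has not ended, we use
\[
w=\frac{v^*-v}{2n}+\frac{v^*-v^\circ}{4n^2},\qquad\text{so that}\qquad Aw=\frac{s-s^*}{2n}+\frac{r-s^*}{4n^2}.
\]
Then $A_Zw\ge0$ and $\Phi(Aw)\ge\Phi(r)/(4n^2)\ge\Phi(s)$. Any constraint $j$ that is now small was small at the start of the phase, so $0\le r_j\le2ns_j^*$. For such $j$ it follows that
\[
\frac{s_j}{2n}-\frac{s_j^*}{n}\le a_j^Tw\le\frac{s_j}{2n}.
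\]
In particular $A_Jw\le0$, and (\ref{eqn:target}) holds. By (\ref{eqn:between}), each small constraint satisfies
\[
s_j/2\le s_j'\le\max\{s_j,\ s_j/2+s_j^*\}\le2ns_j^* .
\]
So small constraints remain small, and none of them blocks the step. The blocking constraint is therefore newly small, and the phase ends.

For rational data, $v^*$ and $y$ are found by linear programming, and each decomposition is found in polynomial time by the constructive form of Carath\'eodory's theorem \cite[Section 6.5]{gls}. Every slack vector in the run is the initial slack multiplied by at most $T$ factors of the form appearing in (\ref{eqn:update}), so all numbers have polynomial encoding length. \done

\end{document}
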